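# The Exact Worst-Case Distribution of Stochastic Gradient Ascent for Continuous Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the solution returned by stochastic projected gradient ascent (PGA) and boosted PGA on a monotone DR-submodular function over a convex set, given bounded unbiased stochastic gradients. A uniformly random iterate is known to have expected value at least $c\,OPT-O(T^{-1/2})$, where $c=1/2$ for PGA and $c=1-1/e$ for boosted PGA.

We determine all limiting distributions of the achieved fraction $V$ of $OPT$ when this error is negligible compared with $OPT$. They are exactly those with $\mathbb E[V\mid V<u]\ge cu$ for all $u\le1$. For $\alpha<c$, the worst-case probability of returning at most $\alpha\,OPT$ is therefore $2\alpha$ for PGA and $(\alpha/c)^{e-1}$ for boosted PGA.

The matching instances are smooth and high-dimensional, and they depend on the horizon and the step sizes. They show that, under any bounded deterministic step sizes, an iterate whose index is chosen independently of the run needs $\Omega(\epsilon^{-3})$ steps to reach $c\,OPT-\epsilon$ with any fixed probability. In expectation, $O(\epsilon^{-2})$ steps suffice. For PGA on smooth functions we prove a matching high-probability bound for the last iterate. Finally, a tournament among the iterates restores the rate $\tilde O(T^{-1/2})$ with high probability, using $O(T)$ further gradient queries.

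## 1 INTRODUCTION

Continuous functions with diminishing returns arise in budget allocation, in non-concave quadratic programming, and as relaxations of submodular set functions [1]. Often only noisy gradients are available, as in
$$\max_{x\in\mathcal C}F(x),\qquad F(x)=\mathbb E_z[\tilde F(x,z)].\tag{1}$$
The simplest methods for this problem are PGA [2] and boosted PGA [3, 4]. After $T$ steps, a uniformly random iterate $x_\tau$ satisfies $\mathbb E F(x_\tau)\ge c\,OPT-O(T^{-1/2})$, with $c=1/2$ and $c=1-1/e$ respectively.

Becker, Gao, Zadouri and Mirzasoleiman [5] asked how likely a single run is to return a bad solution, and sought the whole distribution of the returned value. For these two methods they proved that the average $\frac1T\sum_tF(x_t)$ meets the expected guarantee with high probability. This leaves the returned point largely uncontrolled, because iterates above $c\,OPT$ can compensate for worthless ones. Up to the error term, Markov's inequality gives only
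$$\mathbb P\big(F(x_\tau)\le\alpha\,OPT\big)\le\frac{1-c}{1-\alpha},$$
which does not tend to zero with $\alpha$.

We answer the distributional question exactly for both methods. Let $D$ bound the diameter of $\mathcal C$, let $G$ bound the stochastic gradients, and let $L$ be the smoothness constant when there is one. Put
$$\nu=\frac{GD}{OPT},\qquad \kappa=\frac{LD^2}{OPT}.$$
The expected guarantee takes effect once $T\gg\nu^2$. We prove the following.

- **A constraint at every level (Theorem 1).** For $T\gg\nu^2$, the ratio $V=F(x_\tau)/OPT$ satisfies $\mathbb E[V\mid V<u]\ge cu$ for all $u\le1$, up to a vanishing error. Smoothness is not needed. The classical guarantee follows from the case $u=1$.

- **There are no other constraints (Theorem 2).** Every distribution with this property is approximated at every iterate of some smooth instance. The instance has high dimension and a random starting point, and it depends on $T$ and the step sizes.

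- **The cost of confidence (Theorems 2 and 3).** For $1\ll\kappa\ll\nu^2$, these distributions persist until $T$ is of order $\kappa\nu^2$, for all deterministic step sizes at most $D/G$. This threshold is tight for PGA, and tight up to a factor $\log\nu$ for boosted PGA.

- **A remedy (Theorem 4).** A tournament with at most $6T$ further gradient queries finds, with high probability, an iterate almost as good as the average.

**Table 1.** Results for a uniformly random iterate. The middle columns are exact as $T/\nu^2\to\infty$, and "worst law" refers to increasing concave utilities. The last column counts the steps needed, with the best step sizes, to reach a fixed failure probability below the one shown. It assumes a fixed $\alpha<c$ and $1\ll\kappa\ll\nu^2$.

| Algorithm | Mean ratio (known) | Worst law | Worst $\mathbb P(V\le\alpha)$ | Steps to do better |
|---|---|---|---|---|
| PGA | $1/2$ | uniform on $[0,1]$ | $2\alpha$ | $\Theta(\kappa\nu^2)$ |
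| Boosted PGA | $1-1/e$ | c.d.f. $v^{e-1}$ | $\big(\frac{\alpha}{1-1/e}\big)^{e-1}$ | $\Omega(\kappa\nu^2)$, $O(\kappa\nu^2\log\nu)$ |

## 2 RELATED WORK

**Stochastic continuous submodular maximization.** Hassani et al. [2] proved the ratio $1/2$ for PGA. Zhang et al. [3, 4] obtained $1-1/e$ by ascending a non-oblivious surrogate. Stochastic continuous greedy and its variance-reduced version reach $1-1/e$ without projections [6, 7]. These guarantees hold in expectation. The closest work is [5], which gives high-probability statements for all four methods. For PGA and boosted PGA it bounds the average value and suggests extracting a good iterate by evaluating the function. We do not study the continuous greedy methods.

**Individual iterates of stochastic gradient methods.** For convex problems, the last iterate matches the averaged guarantee up to logarithms, also with high probability [8, 9, 10]. Theorem 2 shows that this fails polynomially in our setting. Comparing with an earlier iterate is a device we take from Shamir and Zhang [8]. Excursions from a level set are used for convex functions on the line in [11].

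Theorem 3 builds on the Moreau envelope analysis of Davis and Drusvyatskiy [12]. That analysis was applied to hidden convexity in [13]. An envelope parameter that shrinks near the horizon is used for convex problems in [14]. Our comparison with a continuous flow is an instance of the ODE method [15].

**Selection from noisy comparisons.** Knockout and halving procedures are standard [16, 17], including for returning a good candidate that need not be the best [18]. Theorem 4 adapts them to gradient queries and compares the winner with the average candidate.

## 3 BACKGROUND AND PROBLEM FORMULATION

**Continuous submodular functions.** Let $\mathcal X=\prod_i[0,a_i]$ and let $F:\mathcal X\to\mathbb R_+$ be continuously differentiable. Throughout, $F$ is monotone and DR-submodular, meaning that $\nabla F(x)\ge\nabla F(y)\ge0$ whenever $x\le y$. The set $\mathcal C\subseteq\mathcal X$ is compact and convex, and $OPT=F(x^*)=\max_{\mathcal C}F>0$.

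**Assumption 1.** The diameter of $\mathcal C$ is at most $D$.

**Assumption 2.** A query at $x\in\mathcal X$ returns a vector of norm at most $G$ whose mean, given the past and the query, is $\nabla F(x)$.

**Assumption 3** (used only where stated). $\nabla F$ is $L$-Lipschitz on $\mathcal X$.

**The two algorithms.** Both start from a possibly random $x_1\in\mathcal C$ and use deterministic step sizes $\eta_t>0$:
$$x_{t+1}=\mathcal P_{\mathcal C}(x_t+\eta_tg_t).$$
Here $\mathcal P_{\mathcal C}$ is the Euclidean projection, $g_t$ is the answer to a query at $S_tx_t$, and the $S_t$ are fresh independent copies of a random variable $S$.

- For PGA, $S=1$ and $c=1/2$.
- For boosted PGA, $c=1-1/e$ and $S$ has density $e^{s-1}/c$ on $[0,1]$. The constant factor in the estimator of [3] is absorbed into $\eta_t$.

In both cases $1+\mathbb ES=1/c$. We write $\beta=c/(1-c)$, which is $1$ for PGA and $e-1$ for boosted PGA. We also write $V_t=F(x_t)/OPT$. The index $\tau$ is uniform on $\{1,\dots,T\}$ and independent of the run.

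The conditional mean of $g_t$ is $\nabla\Phi(x_t)$, where
$$\Phi(x)=F(0)+\mathbb E\,\frac{F(Sx)-F(0)}{S}.$$
For PGA, $\Phi=F$. The following inequality is known; Appendix A.1 recalls its proof.

**Lemma 1** ([2, 3]). *For all $x,y\in\mathcal X$, $\langle\nabla\Phi(x),y-x\rangle\ge F(y)-F(x)/c$.*

## 4 THE DISTRIBUTION OF THE RETURNED VALUE

Call a random variable $V\in[0,1]$ **admissible** if
$$\mathbb E[V\mid V<u]\ge cu\quad\text{for every }u\le1\text{ with }\mathbb P(V<u)>0.\tag{2}$$

Two examples are extremal. The variable $V^\circ$ with distribution function $v^\beta$ satisfies (2) with equality. For $0<\alpha<c$, define $V^\alpha$ to equal $\alpha$ when $V^\circ<\alpha/c$, and to equal $V^\circ$ otherwise. This replaces the lower tail of $V^\circ$ by its mean. Hence $V^\alpha$ is admissible, and $\mathbb P(V^\alpha=\alpha)=(\alpha/c)^\beta$.

### 4.1 A Guarantee at Every Level

Define
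$$J(u)=\frac1T\sum_{t=1}^T\Big(u-\frac{V_t}c\Big)\mathbf 1\{V_t<u\},\qquad \epsilon_T=\frac1{T\,OPT}\Big(\frac{D^2}{2\eta_T}+\frac{G^2}2\sum_{t=1}^T\eta_t\Big).$$
For $\eta_t=D/(G\sqrt t)$ we have $\epsilon_T\le3\nu/(2\sqrt T)$.

**Theorem 1.** *Run PGA or boosted PGA with nonincreasing step sizes under Assumptions 1 and 2. Then $\mathbb EJ(u)\le\epsilon_T$ for every $u\le1$. Moreover, with probability at least $1-\delta$,*
$$\sup_{u\le1}J(u)\le\epsilon_T+\nu\sqrt{\frac{2\log(T/\delta)}T}+\frac\nu T.\tag{3}$$

The proof (Appendix A.2) compares each excursion below level $u$ with the iterate just before it. That iterate is one step away from the start of the excursion. As a result, all excursions together cost no more than the usual regret bound.

**Corollary 1.** *In the setting of Theorem 1, for $0<u\le1$ and $0<\alpha<c$,*
$$\mathbb E(u-V_\tau)_+\le\mathbb E(u-V^\circ)_++c\,\epsilon_T,\qquad \mathbb P(V_\tau\le\alpha)\le\Big(\frac\alpha c\Big)^{\beta}+\frac{2\epsilon_T}\alpha .$$
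*On the event (3), both bounds hold for the empirical distribution of $V_1,\dots,V_T$, with $\epsilon_T$ replaced by the right side of (3).*

Every nondecreasing, concave, 1-Lipschitz utility $U$ on $[0,1]$ can be written as $U(v)=U(1)-\int(u-v)_+\,dm(u)$ for a positive measure $m$ of mass at most one. Hence
$$\mathbb EU(V_\tau)\ge\mathbb EU(V^\circ)-c\,\epsilon_T.$$
Up to this error, every risk-averse user does at least as well with PGA as with a uniform draw from $[0,OPT]$. The familiar ratio $1/2$ is the mean of that draw.

### 4.2 Every Admissible Distribution Occurs

Let $W_1(V,V')$ be the smallest value of $\mathbb E|V-V'|$ over all couplings.

**Theorem 2.** *Fix PGA or boosted PGA, an admissible $V$, and $\zeta\in(0,1)$. There is a constant $C_0\ge1$ with the following property. Let $L,G,D,OPT>0$ satisfy $C_0\le\kappa\le\nu^2/C_0$. Let $\eta_1,\dots,\eta_T\le D^2/(C_0\,OPT)$, and suppose that*
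$$\text{(i)}\ \ T\le\frac{\kappa\nu^2}{C_0}\qquad\text{or}\qquad\text{(ii)}\ \ \min_t\eta_t\ge\frac{C_0\,OPT^2}{LG^2D^2}.$$
*Then, in some dimension, there are an instance with optimum $OPT$ satisfying Assumptions 1–3 and a random starting point such that*
$$W_1(V_t,V)\le\zeta\qquad\text{for every }t\le T.$$

The hypotheses imply $\nu\ge C_0$, so all step sizes up to $D/G$ are allowed. Up to a rescaling of coordinates, the objective is the multilinear extension of a weighted coverage function, and $\mathcal C$ is a product of simplices. The noise is additive, with a law that varies in time. Appendix A.3 also shows how to generate it as $\nabla\tilde F(x,z_t)$ with i.i.d. $z_t$, as in (1).

The construction uses many small simplices, called cells, whose vertices carry the values taken by $V$. Better vertices lie much farther away, so their coordinates respond only to a time average of the gradient. Condition (2) says precisely that this average does not favor them. A few helper coordinates of negligible value move the cells between vertices, a few cells at a time. The noise acts only on the helpers.

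**Corollary 2.** *Take $\eta_t=D/(G\sqrt t)$, and consider sequences of horizons and instances that satisfy Assumptions 1 and 2 and have $T/\nu^2\to\infty$. The weak limits of $V_\tau$ along such sequences are exactly the admissible distributions. For $0<\alpha<c$, the supremum of $\limsup\mathbb P(V_\tau\le\alpha)$ over such sequences is $(\alpha/c)^\beta$.*

For example, the worst-case probability that boosted PGA returns at most $OPT/10$ is about $0.042$, whereas Markov's inequality gives $0.409$. Its worst-case probability of returning at most $OPT/2$ is about $0.668$.

**Corollary 3.** *Fix either algorithm, $L,G,D,\bar\eta>0$ and $p<1$. There is $b>0$ such that, for all large $T$ and all step sizes in $(0,\bar\eta]$, some instance satisfying Assumptions 1–3, with a random starting point, has*
$$\mathbb P\big(F(x_t)\le c\,OPT-bT^{-1/3}\big)\ge p\qquad\text{for every }t\le T.$$
*If also $\min_t\eta_t\ge\eta_0/\sqrt T$ for a fixed $\eta_0>0$, the same holds with $T^{-1/4}$ in place of $T^{-1/3}$, and with $b$ depending also on $\eta_0$.*

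Both corollaries are proved in Appendix A.4. Corollary 3 covers the last iterate and every output index chosen independently of the run. Its second part covers the schedule $\eta_t=2/\sqrt t$ of [5].

### 4.3 When the Returned Value Becomes Reliable

Put $\Omega=\mathbb E\min\{OPT/S,\,GD\}$. Then $\Omega\le OPT$ for PGA, and $\Omega\le2\,OPT(1+\log_+\nu)$ for boosted PGA.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) For either algorithm with a constant step size $\eta$, and for $0<\epsilon\le3LD^2$,*
$$\mathbb P\big(F(x_\tau)\le c\,OPT-\epsilon\big)\le\frac{3D^2}{\epsilon^2}\Big(\frac{\Omega}{\eta T}+L\eta G^2\Big).$$

*(b) For PGA with all step sizes in $[\eta,2\eta]$, with probability at least $1-\delta$,*
$$F(x_T)\ge\frac{OPT}2-C\Big(\frac{D^2}{\eta T}+GD\sqrt{L\eta}+\eta G^2\log\frac{2T}\delta\Big),$$
*where $C$ is an absolute constant.*

The proof is in Appendix A.5. For $\kappa\ge1$, part (a) with the best $\eta$ gives
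$$\mathbb P(V_\tau\le\alpha)\le\frac6{(c-\alpha)^2}\sqrt{\frac{\Omega}{OPT}\cdot\frac{\kappa\nu^2}T}.$$
Together with Theorem 2(i), this proves the last column of Table 1.

Now fix $L,G,D,\delta$. Part (b) gives error $O(T^{-1/3})$ for $\eta=T^{-2/3}$. Applied to the second half of the run, it gives $O(T^{-1/4})$ for $\eta_t=\eta_0/\sqrt t$. Both exponents in Corollary 3 are therefore exact for PGA.

### 4.4 Selecting a Good Iterate

The lower bounds do not apply when further queries are used to choose the output. Gradient queries suffice for this.

To compare $x,y\in\mathcal C$, query a uniformly random point of the segment between them and receive $g$. Then toss a $\pm1$ coin with mean $\langle g,x-y\rangle/(GD)$. Repeating this produces independent coins with mean $(F(x)-F(y))/(GD)$. A *match* is decided by the majority of its coins.

Let $T$ be a power of two, and play a knockout tournament among $x_1,\dots,x_T$. In the round with $n$ matches, each match uses $m_n$ coins, where $m_n$ is the least odd integer that is at least $T/n^{3/2}$.

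**Theorem 4.** *Under Assumptions 1 and 2, the tournament uses at most $6T$ queries. With probability at least $1-\delta$, its winner $\hat x$ satisfies*
$$F(\hat x)\ge\frac1T\sum_{t=1}^TF(x_t)-O\Big(\frac{GD\log(2/\delta)}{\sqrt T}\Big).$$

The proof is in Appendix A.6. Take $\eta_t=D/(G\sqrt t)$ and use (3) at $u=1$. For either algorithm, with probability at least $1-\delta$ we obtain a single point of value at least $c\,OPT-O(GD\log(2T/\delta)/\sqrt T)$. Neither smoothness nor function values are needed.

## 5 CONCLUSION

Once the expected guarantees of PGA and boosted PGA take effect, condition (2) describes exactly which limiting distributions a random iterate can have. This gives the exact worst-case risk of a bad solution. For smooth problems with $1\ll\kappa\ll\nu^2$, lowering that risk through the step sizes costs a factor $\kappa$ in the number of steps. A selection phase avoids this cost.

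Our lower bounds use high dimension and specially designed noise. Fixed dimension and isotropic Gaussian noise are not settled here. We also give no upper bound for the last iterate of boosted PGA.

## A ADDITIONAL PROOFS

### A.1 Proof of Lemma 1

By monotonicity and concavity along nonnegative directions,
$$F(y)-F(z)\le F(y\vee z)-F(z)\le\langle\nabla F(z),y\rangle.$$
Taking $z=Sx$ gives
$$\langle\nabla\Phi(x),y-x\rangle\ge F(y)-\mathbb E\big[F(Sx)+\langle\nabla F(Sx),x\rangle\big].$$
For PGA the expectation is at most $2F(x)$, because $\langle\nabla F(x),x\rangle\le F(x)-F(0)$. For boosted PGA it equals $c^{-1}\int_0^1\frac d{ds}\big(e^{s-1}F(sx)\big)\,ds\le F(x)/c$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Fix $u\le1$ and let $B=\{t\le T:V_t<u\}$. For $t\in B$, let $y_t$ be the latest earlier iterate with value at least $u\,OPT$, or $x^*$ if there is none. Both $y_t$ and the event $t\in B$ are determined before step $t$. Projections are nonexpansive, so
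$$\langle g_t,y_t-x_t\rangle\le\frac{\|x_t-y_t\|^2-\|x_{t+1}-y_t\|^2}{2\eta_t}+\frac{\eta_tG^2}2 .$$

On a maximal interval $[a,b]$ of $B$, the point $y_t$ is constant. With the convention $1/\eta_0=0$, the first terms on the right sum to at most
$$\frac{\|x_a-y_a\|^2}{2\eta_{a-1}}+\frac{D^2}2\sum_{t=a}^b\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big).$$
If $a=1$, the first term here vanishes. Otherwise $y_a=x_{a-1}$, so it is at most $\eta_{a-1}G^2/2$, and $a-1\notin B$. Summing over the intervals gives, on every run,
$$\sum_{t\in B}\langle g_t,y_t-x_t\rangle\le T\epsilon_T\,OPT.$$
By Lemma 1, each summand has conditional mean at least $(u-V_t/c)\,OPT$. This proves $\mathbb EJ(u)\le\epsilon_T$.

Each summand lies in $[-GD,GD]$. Apply the Azuma–Hoeffding inequality and a union bound at the levels $u_i=1-i\nu/T$, for $1\le i\le T$. With probability at least $1-\delta$, all of them satisfy
$$J(u_i)\le\epsilon_T+\nu\sqrt{2\log(T/\delta)/T}.$$
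Since $F$ is $G$-Lipschitz, $J(u)=0$ for $u\le1-\nu$. For $u_i\le u\le u_i+\nu/T$ we have $J(u)\le J(u_i)+\nu/T$, because any additional term is at most $u-V_t\le u-u_i$. This proves (3). ∎

**Corollary 1.** Let $\Psi(u)=\mathbb E(u-V_\tau)_+$. This function is Lipschitz, and its left derivative is $\Psi'(u)=\mathbb P(V_\tau<u)$. Theorem 1 states that
$$\Psi(u)-(1-c)u\Psi'(u)\le c\,\epsilon_T .$$
Since $\beta+1=1/(1-c)$, the function $(\Psi(u)-c\epsilon_T)/u^{\beta+1}$ is nondecreasing on $(0,1]$. At $u=1$ it is at most $1-c$. Hence
$$\Psi(u)\le(1-c)u^{\beta+1}+c\epsilon_T=\mathbb E(u-V^\circ)_++c\epsilon_T.$$
For the tail bound, take $u=\alpha/c$ and use $(u-\alpha)\mathbb P(V_\tau\le\alpha)\le\Psi(u)$ together with $c^2/(1-c)\le2$. The argument for the empirical distribution is identical. ∎

### A.3 Proof of Theorem 2

#### Step 1: A discrete target

Let $V'=\min\{1,(\lfloor nV\rfloor+3)/n\}$. For $j\le n$, the event $V'<j/n$ is the event $V<(j-3)/n$, and on it $V'>V+2/n$. Since $c<2/3$, we get $\mathbb E[V'\mid V'<j/n]>cj/n$ whenever this event has positive probability. Mixing in a small atom at $1$ does not change these conditional means.

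At a cost of $\zeta/2$ in $W_1$, we may therefore assume that $V$ takes values $0<v_0<\dots<v_K=1$ with probabilities $p_j>0$, and that
$$\Delta:=\min\Big\{\big(\tfrac1c-1\big)v_0,\ \min_{1\le j\le K}\big(\tfrac1c\,\mathbb E[V\mid V<v_j]-v_j\big)\Big\}>0.$$
If $K=0$, a constant objective suffices, so let $K\ge1$.

Choose $\gamma=\min\{\Delta/10,\ \zeta/(4K+20)\}$. Choose positive integers $r$ and $N$ with
$$\mathbb E(1-S)^r\le\gamma/4,\qquad N\ge8Kr^2/\gamma,$$
and put $\rho=\gamma/N$ and $W=4K/N$.

We will then choose a large integer $R$, a small $\epsilon\in(0,1/2)$, and a large $C_0$, in that order. In Steps 2–4, implied constants depend only on the parameters already fixed. In Steps 5–7 they may also depend on $R$.

#### Step 2: A periodic schedule

For $0\le j\le K$, put
$$m_j=R^{2j},\qquad P_j=Rm_j,\qquad q_j=\frac{p_j}{p_0+\dots+p_j}.$$
There are $N$ *cells*, numbered $i=0,\dots,N-1$, each with *levels* $1,\dots,K$.

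- At time $s\in\mathbb R$, level $j$ of cell $i$ is *on* if the fractional part of $s/P_j-i\rho$ is less than $q_j$.
- The *target* $k(s)$ of a cell is its highest level that is on, or $0$ if none is.
- Whenever level $j$ switches on or off at a time $s'$, the cell is *steered* during $[s',s'+\rho P_j)$. At all other times it is *free*.

For a given level and direction of switch, the steering windows of different cells are disjoint. So at most $2K$ cells are steered at once. The *command* $\sigma(s)$ lists the steered cells and their targets. The whole schedule is piecewise constant, right-continuous and $P_K$-periodic.

Each on- or off-interval of a level contains at least a constant times $R$ periods of the next lower level. Consider any interval of length $P_{j-1}$, where $1\le j\le K+1$. By induction on the levels, the highest on-level below $j$ (or $0$ if none) equals $l$ for a fraction
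$$q_l\prod_{l<l'<j}(1-q_{l'})+O(1/R)=\frac{p_l}{p_0+\dots+p_{j-1}}+O(1/R)\tag{4}$$
of that interval.

#### Step 3: A coverage function

Given weighted items, and coordinates that each cover some items, the multilinear coverage function is
$$H(x)=\sum_{\text{items }o}\mathrm{weight}(o)\Big(1-\prod_{i\text{ covers }o}(1-x_i)\Big).$$
It is nonnegative, monotone and DR-submodular on the unit cube. We use two kinds of coordinates.

*Cells.* Each cell has coordinates $\lambda_0,\dots,\lambda_K$, constrained to the probability simplex. It has $K+1$ common items with weights $v_0,v_1-v_0,\dots,v_K-v_{K-1}$, and $K+1$ private items with weight $\gamma$ each. Coordinate $j$ covers the first $j+1$ common items and private item $j$.

Let $f$ denote the coverage function of one cell. In $H$, all these weights are divided by $N$, so the items of a cell weigh at most $2/N$ in total.

*Helpers.* There are $r$ helpers. Each has one coordinate for every command that occurs and one extra coordinate $\bot$, again constrained to the simplex. The coordinates cover three kinds of items.

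- For each cell steered by $\sigma$, coordinate $\sigma$ covers all items of that cell except the private item of its target. These items weigh at most $W$ in total. Coordinate $\bot$ covers no item of any cell.
- Each helper coordinate covers its own padding item, which brings this total to exactly $W$.
- All coordinates of a helper cover that helper's bonus item, of weight $rW$.

Write $H(\lambda,\mu)$ for the resulting function, where $\lambda$ collects the cells and $\mu$ the helpers. At feasible points the helpers add at most $r(W+rW)\le\gamma$ to the value. Also $f\le1+\gamma$ on the simplex. Thus the feasible maximum $H^*$ lies in $[1,1+2\gamma]$, and
$$0\le H(\lambda,\mu)-\frac1N\sum_if(\lambda^i)\le\gamma.\tag{5}$$

*Helpers at a vertex are stable.* Suppose that all helpers are at the vertex $e_\sigma$, where $\sigma=\bot$ is allowed. Evaluate $\nabla H$ at $(S\lambda,S\mu)$ for any $S\in[0,1]$, and fix one helper. For each item, the coordinates outside this helper that cover it sum to at most $rS$. Therefore
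$$\partial_\sigma H\ge rW+W(1-rS)=rW(1-S)+W\ge\partial_{\sigma'}H\qquad(\sigma'\ne\sigma).\tag{6}$$
A projected gradient step without noise leaves the helper where it is.

*The force on a cell.* Let all helpers be at $e_{\sigma(s)}$. For a fixed cell, let $b_j$ be $N$ times the expectation of $\partial_{\lambda_j}H$ at $(S\lambda,S\mu)$. Then $b_j\in[0,2]$, and it depends only on $\sigma(s)$ and the state of that cell. Let $k=k(s)$.

If the cell is steered, then $b_k\ge\gamma$, while $b_j\le2\mathbb E(1-S)^r\le\gamma/2$ for $j\ne k$. So in every state,
$$b_j-b_k\le-\gamma/2\qquad(j\ne k).\tag{7}$$

If the cell is free and at $e_k$, then $b_k=v_k+\gamma$, and $b_j=v_j+\gamma-\mathbb ES\cdot\min\{v_j,v_k\}$ for $j\ne k$. Each $b_j$ is 1-Lipschitz in the $\ell_1$ norm, and $1+\mathbb ES=1/c$. Hence a free cell with $\lambda_k\ge1-\gamma$ satisfies
$$b_j-b_k\le\begin{cases}v_j-v_k/c+4\gamma,&j>k,\\ -\Delta+4\gamma\le-\gamma/2,&j<k.\end{cases}\tag{8}$$

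#### Step 4: The flow follows the schedule

A Lipschitz vector field $B$ on a polytope defines, from each starting point, a unique Lipschitz solution of $\dot w\in B(w)-\mathcal N(w)$, where $\mathcal N$ is the normal cone [19]. We apply this on each interval where the command is constant, in the coordinates $w_j=\sqrt{m_j}\,\lambda_j$ and with $B_j=b_j/\sqrt{m_j}$.

For almost every $s$, there is then a number $\theta$ such that
$$m_j\dot\lambda_j\ge b_j-\theta\quad\text{for all }j,\qquad\text{with equality if }\lambda_j>0.\tag{9}$$
At a time of differentiability, coordinates equal to zero have zero derivative, and $\sum_j\dot\lambda_j=0$. So $\theta$ is the average of the $b_j$ over the support of $\lambda$, with weights proportional to $1/m_j$. In particular, $|\dot\lambda_j|\le2/m_j$.

**Lemma 2.** *Let $R$ be large enough. From any starting state, once the flow has run for time $P_K$, every free cell satisfies $\lambda_{k(s)}(s)\ge1-\gamma$.*

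*Proof.* Fix a cell, and consider the times from its first switch of level $K$ onward. Suppose the claim fails at some free time, and let $s$ be the infimum of such times. By right-continuity of the schedule, $s$ is free and $\lambda_k(s)\le1-\gamma$, where $k=k(s)$. At all earlier times under consideration, (7) or (8) applies. We show that $\lambda_k(s)=1-O(1/R)$, which is a contradiction.

*Coordinates $j>k$.* Let $s'$ be the last switch, up to time $s$, of a level at least $j$. Since $s$ is free, $s-s'\ge\rho P_j$. On $[s',s]$ all these levels are off, so the target is below $j$.

Assume $\lambda_j(s)>0$. Let $I=[s'',s]$ be the longest subinterval of $[s',s]$ with $\lambda_j>0$ on $(s'',s]$. By (9), almost everywhere on $I$,
$$m_j\dot\lambda_j\le\big(b_j-b_{k(\cdot)}\big)+m_{k(\cdot)}\dot\lambda_{k(\cdot)}.\tag{10}$$

Consider the first term. Steering caused by levels at least $j$ occupies an initial segment of $I$, possibly empty. There the term is at most $-\gamma/2$ by (7).

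Split the rest of $I$ into intervals of length $P_{j-1}$ and one remainder. In each full interval the cell is steered for a fraction at most $2K\rho$ of the time. At steered times the first bound in (8) holds after adding $2$. By (4), the average of the first term over a full interval is at most
$$v_j-\tfrac1c\,\mathbb E[V\mid V<v_j]+4\gamma+4K\rho+O(1/R)\le-\Delta+5\gamma+O(1/R)\le-\gamma/2 .$$
Its integral over $I$ is therefore at most $-\gamma|I|/2+O(P_{j-1})$.

The second term of (10) integrates to at most $m_l$ over each maximal subinterval of $I$ with target $l$. Such a subinterval starts at $s''$ or at a switch of a level at least $l$, so there are $O(1+|I|/P_l)$ of them. Summing over $l<j$ gives $O(m_{j-1}+|I|/R)$.

Since $P_{j-1}=m_j/R$, for large $R$ we obtain
$$\lambda_j(s)-\lambda_j(s'')\le-\frac{\gamma|I|}{4m_j}+O(1/R).$$
If $s''=s'$, then $|I|\ge\rho Rm_j$ and the right side is below $-1$, which is impossible. Hence $\lambda_j(s'')=0$, and $\lambda_j(s)=O(1/R)$.

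*Coordinates $j<k$.* Suppose $k\ge1$, and now let $s'$ be the last switch of a level at least $k$. The target is $k$ throughout $[s',s]$, and $s-s'\ge\rho Rm_k$.

Put $\Lambda=\sum_{j<k}\lambda_j$. When $\Lambda>0$, the indices $j\ge k$ carry a share $O(R^{-2})$ of the weight in $\theta$. By (7) and (8), $\theta\le b_k-\gamma/2+O(R^{-2})$. Then (9) gives
$$\dot\Lambda=-\dot\lambda_k-\sum_{j>k}\dot\lambda_j\le-\frac{\gamma/2-O(R^{-2})}{m_k}\le-\frac\gamma{4m_k}.$$
For $R>4/(\gamma\rho)$ this forces $\Lambda(s)=0$. Together, the two cases give $\lambda_k(s)=1-O(1/R)$. ∎

Fix $R$ so that Lemma 2 holds, and so that the errors in (4) for $j=K+1$ sum in absolute value to at most $\gamma$.

#### Step 5: The instance and its noise

Let $C_1\ge1$ bound $\|\nabla H\|$ and $\|\nabla^2H\|$ on the unit cube. Put
$$A=\frac{OPT}{H^*},\qquad \ell^2=\frac{D^2}{8Nm_K},\qquad a^2=\frac{C_1A}L.$$
Take one set of cells and $M$ *replicas* $\mu^1,\dots,\mu^M$ of the set of helpers, where $M$ is chosen below. The actual variables are $\ell\sqrt{m_j}\,\lambda_j^i$ and $a\mu^n/\sqrt M$. In these variables, $\mathcal X$ is the image of the unit cube and $\mathcal C$ is the image of the product of the simplices. Define
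$$F=\frac AM\sum_{n=1}^MH(\lambda,\mu^n).$$
This function is monotone and DR-submodular, and its maximum over $\mathcal C$ is $OPT$.

We have $a^2\le C_1D^2/\kappa$. So for large $C_0$, $a\le\ell$, and the squared diameter is at most $2Nm_K\ell^2+2ra^2\le D^2$.

A unit direction in the actual variables induces directions in the $M$ copies of $H$ whose mean squared norm is at most $1/a^2$. Hence
$$\|\nabla^2F\|\le C_1A/a^2=L,\qquad\|\nabla F\|\le C_1A/a=\sqrt{C_1LA}\le G/2.$$
The last inequality uses $G^2/(LA)\ge\nu^2/\kappa\ge C_0$.

Define the normalized steps and times by
$$h_t=\frac{\eta_tA}{N\ell^2}=\frac{8m_K\eta_tA}{D^2},\qquad s_{t+1}=s_t+h_t.$$
Then $h_t\le8m_K/C_0\le\epsilon$. The *phase* $s_1$ is drawn uniformly from a fine, equally spaced grid in $[0,P_K)$. We condition on it until Step 7.

Start all helpers at $e_{\sigma(s_1)}$. Start the cells at the time-$s_1$ state of a flow begun at time $s_1-P_K$.

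Let $\omega_t=\max\{1,L\eta_t\}$ and
$$\bar\chi_t=\min\Big\{1,\frac{\epsilon^2G^2\eta_t^2}{72ra^2\omega_t^2}\Big\},\qquad\chi_t=\frac{\lfloor M\bar\chi_t\rfloor}M.$$
Choose $M$ so large that $\chi_t\ge\bar\chi_t/2$ for all $t\le T$.

At step $t$, independently of everything else, select a uniformly random set of $\chi_tM$ replicas. Independently draw $Z_t$, equal to $1$ with probability $1-\epsilon$ and to $-(1-\epsilon)/\epsilon$ otherwise. The oracle returns the true gradient plus a noise vector $\xi_t$. On each helper of a selected replica, $\xi_t$ equals
$$\frac{a}{\sqrt M\,\eta_t}\cdot3\omega_tZ_t\big(e_{\sigma(s_t)}-e_\bot\big),$$
and elsewhere it is zero. The noise has mean zero, and
$$\|\xi_t\|^2\le\frac{18r\chi_ta^2\omega_t^2}{\epsilon^2\eta_t^2}\le\frac{G^2}4.$$
Thus Assumptions 1–3 hold.

*Effect of the noise.* The projection acts separately on each simplex. In the coordinates $\mu$, the gradient step adds $(\eta_tA/a^2)\nabla_\mu H$. Its entries lie in $[0,\omega_t]$, since the helper derivatives are at most $(r+1)W\le1$. So before noise and projection, all entries lie in $[0,2\omega_t]$.

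For a selected replica, the noise makes one entry of each helper exceed all the others by at least $1$. All its helpers therefore land on $e_{\sigma(s_t)}$ if $Z_t=1$, and on $e_\bot$ otherwise. By (6), an unselected replica does not move.

*Replicas are selected often.* Consider consecutive steps with $\sum h_t\ge\epsilon$. Then $\sum\eta_t\ge\epsilon D^2/(8m_K\,OPT)$. Under (i), use $\sum\eta_t^2\ge(\sum\eta_t)^2/T$. Under (ii), use $\sum\eta_t^2\ge\min_t\eta_t\cdot\sum\eta_t$. In both cases,
$$\sum\eta_t^2\ge\frac{\epsilon^2C_0}{64m_K^2}\cdot\frac{OPT}{LG^2}.$$

If some $\bar\chi_t=1$, every replica is selected at that step. For large $C_0$ this happens whenever $\omega_t>1$, since $G^2/(LA)\ge C_0$. Otherwise all $\omega_t=1$, and
$$\sum\chi_t\ge\frac{\epsilon^4C_0}{144\cdot64\,rC_1m_K^2}\ge\log\frac1\epsilon$$
for large $C_0$. In either case, a given replica is missed by all these steps with probability at most $\epsilon$.

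Call step $t$ *quiet* if $\sigma$ is constant on $[s_t-2\epsilon,s_{t+1}]$. Let $\phi_t$ be the fraction of replicas not at $e_{\sigma(s_t)}$ at the start of step $t$. Then
$$\mathbb E\phi_t\le2\epsilon\qquad\text{at quiet steps}.\tag{11}$$
Indeed, suppose $s_t-s_1\ge\epsilon$. Some block of steps immediately before $t$ has total length between $\epsilon$ and $2\epsilon$. A replica is misplaced only if this block missed it, or if its last selection had $Z<0$. If instead $s_t-s_1<\epsilon$, the replica started at the right vertex, so only the second event matters.

#### Step 6: The algorithm follows the flow

In the coordinates $w$ of all cells together, the algorithm takes the step $w_{t+1}=\mathcal P(w_t+h_t\hat B_t)$. The vector $\hat B_t$ is bounded, and its conditional mean is $B(s_t,w_t)+O(\phi_t)$. Here $B(s,\cdot)$ is the field of Step 4 under the command $\sigma(s)$.

Let $w(s)$ be the flow started from $w_{t_0}$ at time $s_{t_0}$, and let $d_t=w_t-w(s_t)$. Nonexpansiveness of the projection and the bounded speed of the flow give
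$$\|d_{t+1}\|^2\le\|w_t-w(s_{t+1})\|^2+2h_t\langle\hat B_t,d_t\rangle+O(h_t^2).$$
By the definition of the normal cone, $\frac d{ds}\|w_t-w(s)\|^2\le2\langle B(s,w(s)),w(s)-w_t\rangle$. Hence
$$\|w_t-w(s_{t+1})\|^2\le\|d_t\|^2-2\int_{s_t}^{s_{t+1}}\langle B(s,w(s)),d_t\rangle\,ds+O(h_t^2).$$

At a quiet step, these two bounds, (11) and the Lipschitz continuity of $B$ in $w$ yield
$$\mathbb E\|d_{t+1}\|^2\le(1+O(h_t))\,\mathbb E\|d_t\|^2+O(\epsilon h_t).$$
At any other step, $\|d_t\|^2$ grows by $O(h_t)$. Such steps have total length at most $4\epsilon$ for each change of command. Gronwall's inequality now gives
$$\mathbb E\|d_t\|^2=O(\epsilon)\qquad\text{whenever }s_t-s_{t_0}\le P_K+1.\tag{12}$$

#### Step 7: The law of an iterate

Fix $t\le T$. Let $t_0$ be the last index with $s_{t_0}\le s_t-P_K$, or $t_0=1$ if there is none. In both cases (12) applies. Lemma 2 also applies at time $s_t$, in the second case because of our choice of starting point.

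Call a time $s$ *clean* if, for every level $j$, the number $s/P_j$ avoids $[0,\gamma)\cup[q_j,q_j+\gamma)$ modulo $1$. At a clean time, all cells are free and have the same target $k(s)$ as cell $0$.

When $\lambda_k\ge1-\gamma$ we have $|f(\lambda)-v_k|\le3\gamma$. So if $s_t$ is clean, then (5), (12) and Lemma 2 give
$$\mathbb E\big[\,|V_t-v_{k(s_t)}|\ \big|\ s_1\big]\le6\gamma+O(\sqrt\epsilon)\le7\gamma$$
for small $\epsilon$.

Finally, average over the phase. Modulo $P_K$, the time $s_t$ is uniform on a translate of the grid. If the grid is fine enough, $s_t$ fails to be clean with probability at most $(2K+1)\gamma$. By (4), the law of $v_{k(s_t)}$ is then also within $2\gamma$ of the law of $V$ in total variation. Altogether,
$$W_1(V_t,V)\le(2K+10)\gamma\le\zeta/2.$$
With the cost of Step 1, this proves the theorem. ∎

**Remark (an oracle of the form (1)).** Add two coordinates with very short ranges. The first stores the phase and does not affect $F$. The second enters $F$ linearly with a tiny slope, so that it increases at every step and acts as a clock.

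Let $y$ collect these two coordinates and the helper coordinates. It takes finitely many values $p$ during the run, and each of them determines $(s_1,t)$. Let $z=(\xi_p)_p$ consist of noise vectors with the corresponding laws. For a radius $\iota$ small enough that the supports are disjoint, put
$$\psi_z(y)=\sum_p\langle\xi_p,y-p\rangle\big(1-\|y-p\|^2/\iota^2\big)_+^2 .$$
Then $\mathbb E\psi_z=0$ and $\nabla\psi_z(p)=\xi_p$. Near $p$, the gradient is $\xi_p$ multiplied by a symmetric matrix with eigenvalues $(1-u)^2$ and $(1-u)(1-5u)$, where $u=\|y-p\|^2/\iota^2\in[0,1]$. Hence $\|\nabla\psi_z\|\le G/2$.

Add one more coordinate $x_0$, fixed by the constraint to a large number $Q$. For $x_0>0$, set
$$\tilde F(x,z)=F(x)+\frac{x_0}Q\,\psi_z\Big(\frac{Qy}{x_0}\Big).$$
With i.i.d. samples $z_t$, the gradient at $S_tx_t$ has exactly the noise of Step 5. The derivative in $x_0$ is $O(1/Q)$ everywhere. The parameters $G$, $D$ and $OPT$ change by arbitrarily small amounts.

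### A.4 Proofs of Corollaries 2 and 3

**Corollary 2.** Let $V$ be a weak limit. Since $\epsilon_T\to0$, Theorem 1 gives $\mathbb E[(cu-V)\mathbf 1\{V<u\}]\le0$ whenever $u\le1$ is not an atom of $V$. Left-continuity in $u$ extends this to all $u\le1$, so $V$ is admissible.

Conversely, let $V$ be admissible. For each $n\ge2$, apply Theorem 2(i) with $\zeta=1/n$, $\kappa=nC_0$, an integer $\nu\ge\sqrt{\kappa C_0}$, and $T=n\nu^2$. This gives a sequence that converges to $V$.

Corollary 1 gives the upper bound on the failure probability. For the lower bound, take $\alpha'<\alpha$ and note that
$$\mathbb P(V_t\le\alpha)\ge(\alpha'/c)^\beta-\frac{W_1(V_t,V^{\alpha'})}{\alpha-\alpha'}.\tag{13}$$
Apply the converse to $V^{\alpha'}$, and let $\alpha'$ increase to $\alpha$. ∎

**Corollary 3.** Choose $\alpha'<\alpha<c$ and $\zeta$ such that $(\alpha'/c)^\beta-\zeta/(\alpha-\alpha')\ge p$. Apply Theorem 2 to $V^{\alpha'}$. For a small constant $b'$, the choice $OPT=b'T^{-1/3}$ satisfies (i). Under the additional assumption on the step sizes, $OPT=b'T^{-1/4}$ satisfies (ii). The remaining hypotheses hold for large $T$, because $OPT\to0$. Now use (13) and set $b=(c-\alpha)b'$. ∎

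### A.5 Proof of Theorem 3

The function $\Phi$ is $L$-smooth. For $\rho\ge2L$ and $x\in\mathcal C$, define
$$\Phi_\rho(x)=\max_{y\in\mathcal C}\Big\{\Phi(y)-\frac\rho2\|y-x\|^2\Big\},\qquad\Gamma_\rho(x)=\Phi_\rho(x)-\Phi(x)\ge0 .$$
Let $x_t+v$ attain the maximum for $x=x_t$. Smoothness gives
$$\langle\nabla\Phi(x_t),v\rangle\ge\Gamma_\rho(x_t)+\frac\rho4\|v\|^2.$$

Suppose $0\le\rho'-\rho\le\rho\rho'\eta_t/4$. By nonexpansiveness, $\Phi_{\rho'}(x_{t+1})\ge\Phi(x_t+v)-\frac{\rho'}2\|v-\eta_tg_t\|^2$. Expanding the square gives
$$\Phi_{\rho'}(x_{t+1})\ge\Phi_\rho(x_t)+\rho'\eta_t\Gamma_\rho(x_t)-\frac{\rho'}2\eta_t^2G^2+Y_t,\tag{14}$$
where
$$Y_t=\rho'\eta_t\Big(\langle g_t-\nabla\Phi(x_t),v\rangle+\frac\rho8\|v\|^2\Big).$$

Testing the point $y=x+\frac\epsilon{3LD^2}(x^*-x)$ shows that, for $0<\epsilon\le3LD^2$,
$$\langle\nabla\Phi(x),x^*-x\rangle\ge\epsilon\quad\Longrightarrow\quad2L\,\Gamma_{2L}(x)\ge\frac{\epsilon^2}{3D^2}.\tag{15}$$

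**Part (a).** For $x,y\in\mathcal C$ we have $|F(Sx)-F(Sy)|\le\min\{OPT,SGD\}$. Hence $\Phi$, and therefore $\Phi_{2L}$, varies by at most $\Omega$ on $\mathcal C$. Sum (14) with $\rho=\rho'=2L$ and use $\mathbb EY_t\ge0$. This gives
$$2L\,\mathbb E\Gamma_{2L}(x_\tau)\le\frac\Omega{\eta T}+L\eta G^2.$$
By Lemma 1, the premise of (15) holds whenever $F(x)\le c\,OPT-\epsilon$. Markov's inequality completes the proof.

**Part (b).** Here $\Phi=F$. If $L\eta T<8$, increase $L$ to $8/(\eta T)$. This changes the claimed error by at most a constant factor, because $2GD/\sqrt T\le D^2/(\eta T)+\eta G^2$. If then $L\eta>1$, the claim follows from $F\ge OPT-GD$. So assume $8/T\le L\eta\le1$.

Put
$$\rho_t=\max\Big\{2L,\frac4{\eta(T-t+1)}\Big\},\qquad Z_t=\frac{OPT}2-\Phi_{\rho_t}(x_t).$$
For $t<T$ we have $0\le1/\rho_t-1/\rho_{t+1}\le\eta/4$ and $\rho_{t+1}\le2\rho_t$. So (14) applies with $\rho=\rho_t$ and $\rho'=\rho_{t+1}$.

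By Hoeffding's lemma, $\exp(-Y_t/(16\eta G^2))$ has conditional mean at most $1$. Take a union bound over intervals. With probability at least $1-\delta$, every sum of consecutive $Y_t$ is at least $-E$, where
$$E=32\eta G^2\log(2T/\delta).$$
We work on this event.

Let $T_0=T+1-\lceil2/(L\eta)\rceil$. Then $T_0-1\ge T/2$, and $\rho_t=2L$ for $t\le T_0$. For these $t$, testing $y=x^*$ gives $Z_t\le LD^2$. Lemma 1 gives $\langle\nabla F(x_t),x^*-x_t\rangle\ge2Z_t$. By (14) and (15),
$$Z_{t+1}\le Z_t-\eta_t\frac{(Z_t)_+^2}{D^2}+L\eta_t^2G^2-Y_t\qquad(t<T_0).\tag{16}$$
Put $z_0=2GD\sqrt{L\eta}$. The two middle terms of (16) always sum to at most $E$. When $Z_t\ge z_0$, they sum to at most $-\eta Z_t^2/(2D^2)$.

Suppose $Z_{T_0}\ge z_0+2E$. If $Z_t\ge z_0$ for all $s<t\le T_0$, then summing (16) from $s$ gives $Z_s\ge Z_{T_0}-2E\ge z_0$. By backward induction, $Z_s\ge z_0$ for all $s\le T_0$. Summing (16) again gives
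$$Z_s\ge U_s:=Z_{T_0}-E+\frac\eta{2D^2}\sum_{t=s}^{T_0-1}Z_t^2>0.$$
Therefore $U_{s+1}\le U_s-\eta U_s^2/(2D^2)$, and so $1/U_{s+1}\ge1/U_s+\eta/(2D^2)$. It follows that $U_{T_0}\le4D^2/(\eta T)$. In all cases, then,
$$Z_{T_0}\le z_0+2E+\frac{4D^2}{\eta T}.$$

For $T_0\le t<T$ we have $\rho_{t+1}=4/(\eta(T-t))$. Summing (14) over these steps gives
$$Z_T\le Z_{T_0}+E+8\eta G^2(1+\log T).$$
Finally, $F$ is $G$-Lipschitz, so $\Phi_{\rho_T}(x_T)-F(x_T)\le G^2/(2\rho_T)\le\eta G^2/8$. Combining the last three bounds proves (b). ∎

### A.6 Proof of Theorem 4

The number of queries is at most $\sum_n(T/\sqrt n+2n)\le6T$, where $n$ ranges over $1,2,4,\dots,T/2$.

Consider a match with $m$ coins between points whose values differ by $GD\,d$. If $d=1$, the better point always wins, so let $0\le d<1$. Orient the coins toward the better point and let $Z$ be their sum. Relative to fair coins, $Z$ has likelihood proportional to $\varrho^{Z/2}$, where $\varrho=(1+d)/(1-d)\ge e^{2d}$. Writing $\mathbb E_0$ for expectation under fair coins,
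$$\frac{\mathbb P(Z>0)}{\mathbb P(Z<0)}=\frac{\mathbb E_0\varrho^{|Z|/2}}{\mathbb E_0\varrho^{-|Z|/2}}\ge e^{d\,\mathbb E_0|Z|}\ge e^{d\sqrt{m/3}}.$$
The first inequality uses Jensen's inequality. The second follows from Hölder's inequality, with $\mathbb E_0Z^2=m$ and $\mathbb E_0Z^4\le3m^2$.

Let $X=\pm GDd/2$ be the average value of the pair minus the value of the winner. With $\theta=\sqrt{m/3}/(GD)$, the odds above give
$$\mathbb Ee^{\theta X}\le\frac1{\cosh\big(\frac d2\sqrt{m/3}\big)}\le1.$$
This holds conditionally on all earlier matches.

In the round with $n$ matches, the sum of the $X$ is therefore at most $\log(2n/\delta)/\theta$, except with probability $\delta/(2n)$. The average value of the remaining points then drops in this round by at most
$$\frac{\sqrt3\,GD\log(2n/\delta)}{n\sqrt{m_n}}\le\frac{\sqrt3\,GD\log(2n/\delta)}{n^{1/4}\sqrt T}.$$
Over $n=1,2,4,\dots$, the failure probabilities sum to at most $\delta$, and the drops sum to $O(GD\log(2/\delta)/\sqrt T)$. ∎
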